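\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Bump Hunting with Oblique Peels:\\ Optimality of the Principal Components Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A box in $\R^p$ is a rule made of $2p$ linear inequalities. D\'iaz-Pach\'on, Dazard and Rao showed, under normality, that the fastPRIM box in the principal components has a larger volume-adjusted output mean than a PRIM box that has the same axes and contains the bump. We prove that it is optimal among \emph{all} polytopes with at most $2p$ facets that contain the bump, whatever their angles, position or combinatorial type. This holds in every dimension, for every size of the bump, and for all normal scale mixtures. We find all cases of equality, show that $2p$ cannot be replaced by $2p+1$ when $p\ge2$, and bound the gain from additional facets by a factor $e^{1/4}$ per facet. The proof rests on a sharp lower bound for the total variance of a normal vector truncated to a polyhedron.\\
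\textbf{Key words:} Bump hunting, Convex polytopes, Log-concavity, Mode hunting, Principal components.
\end{abstract}

\section{Introduction}\label{Intro}

The Patient Rule Induction Method (PRIM) of \citet{FF} looks for a region where a target function is large by peeling thin slices off the predictor space. Its slices are parallel to the coordinate hyperplanes, so its output depends on the coordinates; \citet{PW} analyze how well it approximates level sets. \citet{DR} observed in simulations that it does better after a rotation to principal components (PC).

To explain this, \citet{DDR} introduced fastPRIM, which peels all sides at once. For normal predictors in the PC axes it returns a box $R$ circumscribed about an ellipsoidal bump $E$. Their Theorem 1 says that the volume-adjusted output mean $M(R)/\Vol(R)$ exceeds that of a PRIM box containing $E$. The competing box is also parallel to the PC axes, and therefore contains $R$. Later work asks which orthogonal directions should be peeled. \citet{Liu23} found that the components of smallest variance, called pettiest, give the smallest boxes for normal and Laplace laws, and \citet{Liu26} treat inter-quantile boxes for elliptical laws. All these comparisons are between rectangular boxes.

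Once linear combinations of the predictors are allowed, however, the peels need not be orthogonal, nor come in parallel pairs. The rules of the same length as $R$ are the polytopes with $2p$ facets. We prove that none of them does better:
\begin{equation}\label{goal}
\frac{M(P)}{\Vol(P)}\le\frac{M(R)}{\Vol(R)}\qquad\text{for every polytope $P\supset E$ with at most $2p$ facets.}
\end{equation}

Geometrically, \eqref{goal} is an extremal property of the cube. Extremal properties of the square and the cube among figures with as many sides are classical in dimensions two and three \citep{FT}. In general dimension, \citet{Kar}, using an argument of Rogers, compares with the cube the volume of a polytope whose faces of every codimension are far enough from the origin. A bound on the number of facets does not ensure that hypothesis. Recently \citet{Iva} proved that an intersection of $2p$ half-spaces containing the unit ball has a point of norm at least $\sqrt p$, and \citet{Mul} proved that the regular simplex minimizes the normal probability among intersections of $p+1$ such half-spaces. These are lower bounds on the size of a polytope. Inequality \eqref{goal} needs an \emph{upper} bound on its mass in terms of its volume (see Remark \ref{both}).

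Section \ref{Notation} fixes the notation. Section \ref{Single} shows that each facet of a polyhedron forces a definite amount of variance on the truncated normal law. Section \ref{Compared} adds up these contributions and proves Theorem \ref{main}, which contains \eqref{goal}, and Theorem \ref{second}, on the total variance and the average response. Section \ref{Illus} illustrates the sharpness of the results.

\section{Notation and basic concepts}\label{Notation}

Let $X$ be a random vector in $\R^p$ with distribution $F$ and density $f_X$, let $\Sigma$ be positive definite, and write $\|x\|_\Sigma^2=x'\Sigma^{-1}x$. Given a response profile $g\ge0$, set
\[
M(K)=\int_K g\,dF,\qquad ave(K)=M(K)/F(K).
\]
We assume that $M(\R^p)<\infty$ and that, for a nonzero measure $\pi$ on $(0,\infty)$,
\begin{equation}\label{mix}
g(x)f_X(x)=\int_0^\infty e^{-t^2\|x\|_\Sigma^2/2}\,d\pi(t).
\end{equation}
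The \emph{bump} of radius $s>0$ is the level set $E=\{x:\|x\|_\Sigma\le s\}$. A \emph{polyhedron} is a finite intersection of closed half-spaces with nonempty interior, and a \emph{polytope} is a bounded polyhedron.

\begin{remark}
\citet{DDR} take $X\sim N(0,\Sigma)$ and for $g$ a centered normal density $f_Z$. We evaluate $f_Z$ at $\|x\|_\Sigma$, so that response and predictors have the same bump. Then \eqref{mix} holds. It also holds in the unsupervised case $g\equiv1$, where $M=F$. In either case $X$ may be any normal scale mixture, such as a multivariate $t$ or a symmetric Laplace vector.
\end{remark}

\subsection{Principal Components}

Write $\Sigma=\Gamma\Lambda\Gamma'$, with $\Gamma$ orthogonal and $\Lambda$ diagonal with entries $\lambda_1\ge\dots\ge\lambda_p$. The fastPRIM box that circumscribes $E$ is
\[
R=\Gamma\Lambda^{1/2}[-s,s]^p=\Sigma^{1/2}\Gamma[-s,s]^p.
\]
Let $\mathcal R$ be the family of parallelepipeds $\Sigma^{1/2}O[-s,s]^p$ with $O$ orthogonal. Such a set is rectangular exactly when $O'\Sigma O$ is diagonal. Hence the rectangular members of $\mathcal R$ are the PC boxes, and $R$ is the only one if the $\lambda_j$ are distinct.

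\subsection{Truncated Normal Laws}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The standard normal law truncated to $[-h,h]$ has endpoint density and variance
\[
b_0(h)=\frac{\varphi(h)}{2\Phi(h)-1},\qquad v_0(h)=1-2hb_0(h).
\]
Define
\[
J(h)=\frac{v_0(h)}{b_0(h)}=\frac1{\varphi(h)}\int_{-h}^ht^2\varphi(t)\,dt=2\sum_{k\ge1}\frac{h^{2k+1}}{(2k+1)!!},\qquad w(h)=\frac{J(h)}{h^2},
\]
where the series comes from $J'=hJ+2h^2$. We use three facts.
\begin{enumerate}
\item[(F1)] By the series, $w$ is increasing and convex, $w(0+)=0$, and $w(h)\ge2h/3$.
\item[(F2)] By the series, $\log(J(h)/h)$ is a convex function of $\log h$. Its slope is $h^2/v_0(h)-1$.
\item[(F3)] The function $b_0w=v_0/h^2$ is decreasing and at most $1/3$, since it is the second moment of the density proportional to $e^{-h^2t^2/2}$ on $[-1,1]$.
\end{enumerate}
By (F3), $hv_0'=(1-v_0)(h^2-v_0)\ge2v_0(1-v_0)$. Therefore
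\begin{equation}\label{I}
0<\Theta(s):=\frac12\int_0^sv_0(h)\bigl(1-v_0(h)\bigr)\frac{dh}h\le\frac{v_0(s)}4<\frac14 .
\end{equation}

Now let $P\subset\R^p$ be a polyhedron with $m$ facets. Let $\mu$ be the law $N(0,I)$ conditioned on $P$, with mean $\bar x$ and covariance matrix $C$. For the $i$-th facet, let $u_i$ be the outer unit normal, and let $\nu_i$ be the surface measure on the facet multiplied by the density of $\mu$. Put
\[
b_i=\nu_i(\R^p),\qquad z_i=\frac1{b_i}\int(x-\bar x)\,d\nu_i,\qquad h_i=\ip{u_i}{z_i}>0 .
\]
The divergence theorem gives the standard identities
\begin{equation}\label{div}
\sum_{i=1}^m b_iz_iu_i'=I-C,\qquad \sum_{i=1}^m b_i\sup_{x\in P}\ip{u_i}x=p-\tr C-|\bar x|^2 .
\end{equation}
We drop the index when only one facet is involved.

Call a random variable $T\ge0$ \emph{admissible} if it has a density $f$ with $f/\varphi$ log-concave. Marginals of log-concave functions are log-concave \citep{Pre}. So, under $\mu$, the distance $T=h-\ip u{x-\bar x}$ to the hyperplane of a facet is admissible, with mean $h$ and $f(0+)=b$. A nonnegative variable with a log-concave density has variance at most its squared mean \citep{KPB}, so
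\begin{equation}\label{cv}
\ip{Cu}u\le h^2 .
\end{equation}

\section{The Effect of a Single Peel}\label{Single}

\subsection{A Peel in One Dimension}

We begin with a bound on the skewness of a truncated normal law.

\begin{lem}\label{skew}
Let $Y$ have density proportional to $e^{\beta y}\varphi(y)$ on $[-L,L]$, and suppose that $c=\E Y\ne0$. Then $\Cov(Y,Y^2)/c\ge\frac45\Var Y$.
\end{lem}

\begin{proof}
By symmetry assume $\beta>0$. Let $\mathcal L(x)=\coth x-1/x$ for $x>0$. In the series $\sinh^2x-x^2=x^4/3+\cdots$, each coefficient is at most $2/15$ times the previous one. Hence $(3-\frac25x^2)(\sinh^2x-x^2)\le x^4$, and
\[
\frac1{\mathcal L'(x)}=x^2+\frac{x^4}{\sinh^2x-x^2}\ge3+\frac35x^2 .
\]
Also $x/\mathcal L(x)\le3+x^2/5$, because
\[
\Bigl(3+\frac{x^2}5\Bigr)(x\cosh x-\sinh x)-x^2\sinh x=\sum_{n\ge1}\frac{4(n-1)(n-2)}{5(2n+1)(2n-1)!}\,x^{2n+1}\ge0 .
\]
Since $\mathcal L'+\mathcal L^2=1-2\mathcal L/x$, we obtain
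\begin{equation}\label{lang}
(\mathcal L'+\mathcal L^2)'=\frac{2\mathcal L\mathcal L'}{x^2}\Bigl(\frac1{\mathcal L'}-\frac x{\mathcal L}\Bigr)\ge\frac45\mathcal L\mathcal L' .
\end{equation}

On $[-L,L]$, the function $\varphi$ is a mixture of indicators of intervals $[-l,l]$. So there is a random $l$ given which $Y$ has density proportional to $e^{\beta y}$ on $[-l,l]$. The conditional mean and variance are
\[
c_l=l\mathcal L(\beta l),\qquad v_l=l^2\mathcal L'(\beta l)=\beta^{-2}\bigl(1-(\beta l/\sinh\beta l)^2\bigr).
\]
Both are positive and increasing in $l$, so they are nonnegatively correlated. By \eqref{lang}, $\Cov(Y,Y^2\mid l)=\partial_\beta(v_l+c_l^2)\ge\frac45c_lv_l$. Thus
\begin{align*}
\Cov(Y,Y^2)&\ge\tfrac45\E[c_lv_l]+\Cov(c_l,v_l)+\E[(c_l-c)^2(c_l+c)]\\
&\ge\tfrac45c\,\E v_l+c\Var c_l\ \ge\ \tfrac45c\Var Y.\qedhere
\end{align*}
\end{proof}

The next lemma says that $\Var T\ge f(0+)J(\E T)$, with a remainder that will be needed in higher dimensions. Its first step is the usual sign-change comparison \citep{KN}.

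\begin{lem}\label{one}
Let $T$ be admissible, with mean $H$, variance $v$, and $f(0+)=b>0$. Then
\begin{equation}\label{oneD}
\frac{bJ(H)}v\le1-\frac13\Bigl(1-\sqrt{b/b_0(H)}\Bigr)^2 .
\end{equation}
If $bJ(H)=v$, then $H-T$ is standard normal truncated to $[-H,H]$.
\end{lem}

\begin{proof}
The variable $H-T$ has mean zero and density $\rho\varphi/S$ on $(-\infty,H]$, where $\rho$ is log-concave, $\rho(H)=\rho(H-)=1$, and $S=\int\rho\varphi$. Put $V=\int t^2\rho\varphi$.

\emph{Step 1: a comparison family.} The mean of the density proportional to $e^{-at}\varphi(t)$ on $(-\infty,H]$ decreases strictly in $a$, and vanishes at some $a_0<0$. For $a>a_0$ there is a unique $k=k(a)\in(0,\infty)$ such that
\[
\rho_a(t)=e^{a(H-t)}\mathbf 1_{[-k,H]}(t)\quad\text{satisfies}\quad\int t\rho_a\varphi=0 .
\]
The function $k$ is smooth, $k(0)=H$, and $k(a)\to k(a_0):=\infty$ as $a\downarrow a_0$. The integrals $S_a=\int\rho_a\varphi$ and $V_a=\int t^2\rho_a\varphi$ are continuous on $[a_0,\infty)$, and $S_a\to\infty$ as $a\to\infty$. Note that
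\[
bJ(H)/v=V_0/V,\qquad b/b_0(H)=S_0/S .
\]

We claim that $S\ge S_{a_0}$. The ratio $q=\rho/\rho_{a_0}$ is log-concave and $q(H)=1$. If $q(0)\le1$, then $t(q(t)-q(0))\ge0$. This function has integral zero against $\rho_{a_0}\varphi$, so $q\equiv1$. If $q(0)>1$, then $\{q\ge1\}$ is an interval with endpoints $t_0\in[-\infty,0)$ and $H$. The claim is clear for $t_0=-\infty$, and otherwise
\[
0\le\int(t-t_0)(\rho-\rho_{a_0})\varphi=|t_0|(S-S_{a_0}).
\]

So we may choose $a$ with $S_a=S$. By log-concavity there is $t_1\in[-k,H]$ such that $\rho\le\rho_a$ on $(-k,t_1)$ and $\rho\ge\rho_a$ elsewhere, apart from endpoints. If $k<\infty$, integrating $(t+k)(t-t_1)(\rho-\rho_a)\varphi\ge0$ gives $V\ge V_a$, with equality only if $\rho=\rho_a$ a.e. If $k=\infty$, the two functions have the same mass and mean and cross at most once, so they coincide. Both assertions of the lemma therefore follow from
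\begin{equation}\label{fam}
\frac{V_0}{V_a}\le1-\frac{(1-y)^2}3,\qquad\text{where }\ \zeta=\log\frac{S_a}{S_0},\quad y=e^{-\zeta/2}.
\end{equation}
By continuity it suffices to prove \eqref{fam} for $a>a_0$, $a\ne0$.

\emph{Step 2: differentiation along the family.} Let $\E_a$ and $v_a$ denote expectation and variance for the density $\rho_a\varphi/S_a$. Let $Q(t)=(H-t)(t+k)$, so that $0<\E_aQ=Hk-v_a<Hk$. Differentiating $\int t\rho_a\varphi=0$ in $a$ gives $k\,(\rho_a\varphi)(-k)\,k'=-V_a$. Thus $H-k$ has the sign of $a$, and
\begin{equation}\label{ode}
\frac{d\zeta}{da}=\frac{\E_aQ}k\in(0,H),\qquad\frac{d\log V_a}{da}=\frac{\E_a[tQ]}{v_a}.
\end{equation}
Integrating the $t$-derivatives of $Q\rho_a\varphi$ and of $(H-t)\rho_a\varphi$ over $(-k,H)$ gives
\begin{equation}\label{parts}
H-k=a\,\E_aQ+\E_a[tQ],\qquad -aH\le1-v_a .
\end{equation}
Lemma \ref{skew} applies to $Y=(H-k)/2-t$, for which $\E_aY=(H-k)/2$ and $\Cov(Y,Y^2)=\E_a[tQ]$. It gives $\E_a[tQ]/(H-k)\ge\frac25v_a$. The three terms of the identity in \eqref{parts} thus have the same sign, and $|H-k|\ge|a|\,\E_aQ$. By \eqref{ode}, $|\zeta|\le H|a|$. We conclude that $d\log V_a/d\zeta$ has the sign of $\zeta$, and
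\begin{equation}\label{slope}
\Bigl|\frac{d\log V_a}{d\zeta}\Bigr|\ge\frac25\,\frac{k|H-k|}{\E_aQ}\ge\frac25\max\Bigl\{\frac kH|\zeta|,\ \Bigl|1-\frac kH\Bigr|\Bigr\}.
\end{equation}

\emph{Step 3: integration.} For $a>0$, the right side of \eqref{slope} is at least
\[
\frac25\,\frac\zeta{1+\zeta}\ge\min\Bigl\{\frac\zeta4,\frac18\Bigr\}\ge\frac{y(1-y)}2=\frac d{d\zeta}\frac{(1-y)^2}2 .
\]
So $V_a/V_0\ge1+(1-y)^2/2$, which implies \eqref{fam} because $0<y<1$. For $a<0$ we have $k>H$, so $\log(V_a/V_0)\ge\zeta^2/5$. Here $|\zeta|\le H|a|\le1$ by \eqref{parts}, whence $0<y-1\le(\sqrt e-1)|\zeta|\le\frac23|\zeta|$. Then $1-V_0/V_a\ge\zeta^2/6\ge(1-y)^2/3$.
\end{proof}

\subsection{A Peel in Several Dimensions}

Lemma \ref{one} only controls the variance of $\mu$ in the direction $u$. Since the normals of $P$ may be badly distributed, we need the matrix inequality $C\succeq b\,w(h)\,zz'$. We obtain it, with no loss in the constant, by the bisection method of \citet{PayW} and \citet{LS}.

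\begin{lem}\label{multi}
Every facet of a polyhedron satisfies $b\,w(h)\,|C^{-1/2}z|^2\le1$.
\end{lem}

\begin{proof}
Intersecting $P$ with large cubes and passing to the limit, we may assume that $P$ is bounded. Put $\kappa=b/w(h)$. As $b_0/w$ decreases from $\infty$ to $0$, there is $h_*$ with $b_0(h_*)=\kappa w(h_*)=:b_*$. By (F3), $b_*^2=\kappa\,(b_0w)(h_*)\le\kappa/3$.

\emph{Step 1.} Let $T$ be any admissible variable, with mean $H$, variance $v$, and $f(0+)=b_1\le\kappa w(H)$. We claim that
\begin{equation}\label{kernel}
(b_1-b_*)^2+b_1^2H^2/v\le\kappa .
\end{equation}
This is clear if $b_1=0$. Otherwise let $\theta=b_1/(\kappa w(H))\in(0,1]$ and $x=b_1/b_0(H)$. By Lemma \ref{one},
\[
b_1^2H^2/v=\theta\kappa\,b_1J(H)/v\le\theta\kappa\bigl(1-\tfrac13(1-\sqrt x)^2\bigr).
\]
Moreover,
\[
\frac{b_1}{b_*}=\theta\,\frac{w(H)}{w(h_*)},\qquad\Bigl(\frac{b_1}{b_*}\Bigr)^2=\theta x\,\frac{(b_0w)(H)}{(b_0w)(h_*)} .
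\]
Since $w$ increases and $b_0w$ decreases, $b_1/b_*$ lies between $\theta$ and $\sqrt{\theta x}$. Both $(1-\theta)^2$ and $(1-\sqrt{\theta x})^2$ are at most $1-\theta+\theta(1-\sqrt x)^2$. Hence
\[
(b_1-b_*)^2\le\tfrac13\kappa\bigl(1-\theta+\theta(1-\sqrt x)^2\bigr),
\]
and adding the two bounds gives \eqref{kernel}. By Cauchy--Schwarz, every affine function $\alpha$, with slope $\alpha'$, then satisfies
\begin{equation}\label{affine}
b_1\alpha(0)-b_*\E\alpha(T)=(b_1-b_*)\E\alpha(T)-b_1H\alpha'\le\sqrt{\kappa\,\E\alpha(T)^2}.
\end{equation}

\emph{Step 2.} Now let $T(x)=h-\ip u{x-\bar x}$ and $\ell(x)=\ip{C^{-1}z}{x-\bar x}$. We have $\int\ell\,d\mu=0$, $\int\ell^2d\mu=|C^{-1/2}z|^2$ and $\int\ell\,d\nu=b|C^{-1/2}z|^2$. So it suffices to show
\begin{equation}\label{trace}
\int\ell\,d\nu-b_*\int\ell\,d\mu\le\Bigl(\kappa\int\ell^2d\mu\Bigr)^{1/2}.
\end{equation}
If $\ell$ is an affine function of $T$, this is \eqref{affine}. Otherwise $(T,\ell)$ maps $P$ onto a convex polygon, and $\ell$ is not constant on the facet. Let $\tilde w\le w$ be the tangent line to $w$ at $h$, and consider the signed measure
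\[
\Xi(K)=\nu(K)-\kappa\int_K\tilde w(T)\,d\mu .
\]
Then $\Xi(P)=0$. We identify each subpolygon with its preimage in $P$. Suppose a convex subpolygon has $\Xi$-measure zero, and rotate a line that bisects its area through half a turn. These lines carry no mass, so the $\Xi$-measure of one half varies continuously and ends at minus its initial value. Some such line therefore gives two halves of $\Xi$-measure zero. By iteration we divide the polygon into finitely many convex pieces $K$ with $\Xi(K)=0$ and common area $\delta^2$, where $\delta$ is as small as we wish.

Let $\E_K$ denote expectation under $\mu$ conditioned on $K$. Under this law $T$ is admissible, and its density at $0$ is
\[
b_K=\nu(K)/\mu(K)=\kappa\tilde w(\E_KT)\le\kappa w(\E_KT).
\]
So \eqref{affine} applies on each piece, and the $b_K$ are uniformly bounded. We claim that, uniformly in $K$ as $\delta\to0$,
\begin{equation}\label{piece}
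\frac1{\mu(K)}\int_K\ell\,d\nu-b_*\E_K\ell\le\sqrt{\kappa\,\E_K\ell^2}+o(1).
\end{equation}
Suppose first that $T(K)$ has length at least $\delta$. Take two points of $K$ where $T$ is smallest and largest, and let $\ell=\alpha(T)$ be the line through them. Any third point of $K$ spans with them a triangle of area at most $\delta^2$. So $|\ell-\alpha(T)|\le2\delta$ on $K$, and \eqref{affine} gives \eqref{piece}. If $T(K)$ is shorter than $\delta$, then either $b_K=0$ or $\E_KT\le\delta$. In both cases $b_K\le\kappa w(\delta)=o(1)$, and \eqref{piece} follows from $b_*^2\le\kappa$.

Finally, multiply \eqref{piece} by $\mu(K)$, sum over $K$, apply Cauchy--Schwarz, and let $\delta\to0$. This gives \eqref{trace}.
\end{proof}

\section{Comparison of the PC Box with Arbitrary Polytopes}\label{Compared}

Fix $s>0$ and set
\[
\tau=v_0(s),\qquad\varepsilon=1-\tau=2sb_0(s),\qquad D=s^2+\varepsilon,\qquad A=1-\frac{\varepsilon^2}D=\tau+\frac{\varepsilon s^2}D .
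\]
By (F1), $\tau/\varepsilon=J(s)/(2s)\ge s^2/3$. With $\tau\le s^2/3$, this gives $s^2\le\tau(3+s^2)\le3\tau D$. Hence
\begin{equation}\label{A}
A\le(1+3\varepsilon)\tau<4\tau .
\end{equation}
A direction of variance larger than $A$ will be removed by slicing. When there is none, we test the first identity in \eqref{div} against a function of $C$. Let $\eta=\log4$ and
\[
\psi(t)=\max\bigl\{-\eta,\ \min\{\varepsilon,\ 1-t/\tau\}\bigr\}.
\]

\begin{lem}\label{facet}
If all eigenvalues of $C$ are at most $A$, then every facet satisfies
\begin{equation}\label{per}
b\bigl(s^2h+\tau\ip{\psi(C)u}z\bigr)\le s(s^2-\tau)\,b+\tfrac12\tau\varepsilon .
\end{equation}
Equality requires $h=s$ and $b=b_0(s)$.
\end{lem}

\begin{proof}
Put $n=s^2/\tau-1\ge2$ and
\[
G=\frac{\ip{\psi(C)u}z}h,\qquad\xi=n\Bigl(\frac sh-1\Bigr),\qquad y=\sqrt{\frac\varepsilon{2bh}},\qquad r=\frac{\sqrt\tau\,|C^{-1/2}z|}h .
\]
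After division by $\tau bh$, inequality \eqref{per} reads
\begin{equation}\label{want}
G\le\xi-1+y^2 .
\end{equation}
Since $h^2\le\ip{Cu}u\,|C^{-1/2}z|^2$, \eqref{A} gives $r>1/2$. By Lemma \ref{multi} and (F2),
\[
r^2\le\frac\tau{bJ(h)}=y^2\,\frac{J(s)/s}{J(h)/h}\le y^2(s/h)^n\le y^2e^\xi .
\]
Consequently
\begin{equation}\label{lower}
\xi-1+y^2\ge\xi-1+r^2e^{-\xi}\ge2\log r,
\end{equation}
with equality throughout only if $y=1$ and $\xi=2\log r$.

For $\theta\ge-1$ write $hG=\ip{(\psi(C)+\theta I)C^{1/2}u}{C^{-1/2}z}-\theta h$. For $0\le x\le4$, the number $\psi(\tau x)+\theta$ lies between $\theta-\eta$ and $\max\{\theta-\eta,1+\theta-x\}$. Maximizing $|\psi(\tau x)+\theta|\sqrt x$ with these bounds gives
\begin{equation}\label{upper}
G\le2r\max\Bigl\{\Bigl(\frac{1+\theta}3\Bigr)^{3/2},\,|\theta-\eta|\Bigr\}-\theta .
\end{equation}
As $((\eta+\frac12)/3)^3=0.2485\ldots<\frac14$, the choice $\theta=\eta-\frac12$ yields
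\begin{equation}\label{lin}
G\le r-\eta+\tfrac12 .
\end{equation}

\emph{Case 1: $r\le e$.} We show that $G\le2\log r$, strictly unless $r=1$. The function $\chi(x)=3x-(1+\eta)x^3$ decreases on $[\frac23,\infty)$, with $\chi(\frac23)>1>\chi(1)$ and $\chi(\frac54)>-1$. Let $r_1\in(\frac23,1)$ solve $\chi(r_1)=1$.
\begin{itemize}
\item If $r_1\le r\le\frac54$, take $\theta=3r^{-2}-1$. Then $|\theta-\eta|=|\chi(r)|r^{-3}\le r^{-3}$, and \eqref{upper} gives $G\le1-r^{-2}\le2\log r$. The last inequality is strict for $r\ne1$.
\item If $\frac12<r<r_1$, take $\theta=3r_1^{-2}-1$. The bound \eqref{upper} is then $2r(\theta-\eta)-\theta$. This affine function of $r$ equals $2\log r$ at $r=\frac12$, and is smaller than $2\log r$ at $r_1$. By concavity of the logarithm, $G<2\log r$.
\item If $\frac54<r\le e$, use \eqref{lin}. Its right side is smaller than $2\log r$ at $r=\frac54$ (as $0.37<0.44$) and at $r=e$ (as $1.84<2$), hence also in between.
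\end{itemize}
With \eqref{lower} this proves \eqref{want}. Equality forces $r=y=1$ and $\xi=0$, that is, $h=s$ and $b=b_0(s)$.

\emph{Case 2: $r>e$ and $\xi\le2$.} The middle term of \eqref{lower} decreases in $\xi$ on this range. Since $e^2/4<1.85<\eta+\frac12$, we get from \eqref{lin}
\[
\xi-1+y^2\ge1+r^2e^{-2}\ge1+r-e^2/4>G .
\]

\emph{Case 3: $\xi>2$.} By \eqref{A}, the spectrum of $\psi(C)$ lies in $[-\eta_1,\varepsilon]$, where $\eta_1=\min\{\eta,3\varepsilon\}$. By \eqref{cv}, $|C^{1/2}u|\le h$. By Lemma \ref{multi} and (F1), $|C^{-1/2}z|^2\le3/(2bh)=3y^2/\varepsilon$. Subtracting from $\psi(C)$ the midpoint of that interval, we find
\[
G\le\frac{\varepsilon-\eta_1}2+\frac{\varepsilon+\eta_1}2\sqrt{\frac3\varepsilon}\;y\le y^2+\Bigl[\frac{\varepsilon-\eta_1}2+\frac{3(\varepsilon+\eta_1)^2}{16\varepsilon}\Bigr].
\]
For $\varepsilon\le\eta/3$ the bracket equals $2\varepsilon<1$. On $[\eta/3,1]$ it is convex in $\varepsilon$, and at $\varepsilon=1$ it is less than $0.88$. So $G<y^2+1<\xi-1+y^2$.
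\end{proof}

The next inequality does not refer to the bump. This is what makes an induction possible, since slices of $P$ need not contain a ball of radius $s$.

\begin{prop}\label{perim}
For every $s>0$ and every polyhedron $P\subset\R^p$ with $m$ facets,
\begin{equation}\label{star}
D\,(Ap-\tr C)\le s(s^2-\tau)\sum_{i=1}^mb_i+\tfrac12\tau\varepsilon m .
\end{equation}
Equality requires $C=\tau I$, and $h_i=s$, $b_i=b_0(s)$ for all $i$.
\end{prop}

\begin{proof}
We use induction on $p$, the case $p=0$ being trivial.

Suppose that $C$ has an eigenvalue larger than $A$, with unit eigenvector $a$. Given $\ip ax=t$, the law $\mu$ becomes the standard normal law on $a^\perp$ conditioned on a polyhedron with at most $m$ facets. Let $C_t$ be its covariance and $B_t$ the sum of its facet masses. The decomposition of variance, and the coarea formula on each facet, give
\[
\tr C>A+\E\tr C_t,\qquad\E B_t=\sum_ib_i\sqrt{1-\ip{u_i}a^2}\le\sum_ib_i .
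\]
Averaging \eqref{star} over the slices proves \eqref{star} for $P$, with strict inequality.

Otherwise all eigenvalues of $C$ lie in $(0,A]$. For $t$ in this interval,
\[
\frac{\varepsilon(\tau-t)}{1-t}\le\min\{\varepsilon\tau,\ \tau-t\}\le\tau\psi(t),
\]
and the first inequality is strict unless $t=\tau$. Hence
\[
D(A-t)=s^2(1-t)+\varepsilon(\tau-t)\le(1-t)\bigl(s^2+\tau\psi(t)\bigr).
\]
Summing over the eigenvalues and using \eqref{div},
\[
D(Ap-\tr C)\le\tr\bigl[(s^2I+\tau\psi(C))(I-C)\bigr]=\sum_ib_i\bigl(s^2h_i+\tau\ip{\psi(C)u_i}{z_i}\bigr).
\]
Lemma \ref{facet} now gives \eqref{star} and the conditions for equality.
\end{proof}

\begin{prop}\label{var}
If a polyhedron $P\subset\R^p$ with $m$ facets contains the ball $\{|x|\le s\}$, then
\begin{equation}\label{trC}
\tr C\ge p\tau+\Bigl(p-\frac m2\Bigr)\tau(1-\tau).
\end{equation}
In particular $\tr C\ge p\tau$ when $m\le2p$, with equality if and only if $P=O[-s,s]^p$ for an orthogonal matrix $O$.
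\end{prop}

\begin{proof}
By \eqref{div}, $s\sum b_i\le p-\tr C-|\bar x|^2$. As $s^2-\tau=D-1>0$, inequality \eqref{star} gives
\[
D(p-\tr C)-\varepsilon^2p\le(D-1)(p-\tr C-|\bar x|^2)+\tfrac12\tau\varepsilon m .
\]
Thus $\tr C\ge(1-\varepsilon^2)p-\frac12\tau\varepsilon m+(D-1)|\bar x|^2$, which implies \eqref{trC}.

The cubes $O[-s,s]^p$ have $C=\tau I$. Conversely, let $m\le2p$ and $\tr C=p\tau$. Then $m=2p$, $\bar x=0$, and \eqref{star} is an equality. So $C=\tau I$, $h_i=s$ and $b_i=b_0(s)$. By the last assertion of Lemma \ref{one}, $\ip{u_i}x$ is standard normal truncated to $[-s,s]$. Its density is positive at the endpoint $-s$, so $P$ also has a facet with normal $-u_i$. The normals may thus be labeled $\pm u_1,\dots,\pm u_p$. Lemma \ref{multi} gives $|z_i|\le s$, and $\ip{u_i}{z_i}=s$, so $z_i=su_i$. Now \eqref{div} reads $\sum_{j\le p}u_ju_j'=I$, so $u_1,\dots,u_p$ are orthonormal.
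\end{proof}

We now return to the predictor space.

\begin{teo}\label{main}
Assume \eqref{mix}, and let $P$ be any polytope with $m$ facets that contains the bump $E$. If $m\le2p$, then
\[
\frac{M(P)}{\Vol(P)}\le\frac{M(R)}{\Vol(R)},
\]
with equality if and only if $P\in\mathcal R$. In particular, the PC boxes are the only optimal rectangular boxes. If $m>2p$, the inequality holds with the factor $e^{(m-2p)/4}$ on the right. If $X\sim N(0,\Sigma)$ and $g\equiv1$, it holds for every $m$ with the factor $e^{(m-2p)\Theta(s)}$.
\end{teo}

\begin{proof}
For $t\ge0$ let $W_P(t)=\int_Pe^{-t^2\|x\|_\Sigma^2/2}\,dx$, so that $W_P(0)=\Vol(P)$ and $M(P)=\int W_P\,d\pi$. For $t>0$, the quantity $-tW_P'(t)/W_P(t)$ is the mean of $|x|^2$ under $N(0,I)$ conditioned on $t\Sigma^{-1/2}P$. This polytope contains the centered ball of radius $ts$. For $P=R$ the same quantity equals $pv_0(ts)$. Proposition \ref{var} therefore gives
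\begin{equation}\label{mono}
t\,\frac d{dt}\log\frac{W_P(t)}{W_R(t)}\le\Bigl(\frac m2-p\Bigr)v_0(ts)\bigl(1-v_0(ts)\bigr).
\end{equation}
Dividing by $t$ and integrating from $0$,
\[
\frac{W_P(t)}{\Vol(P)}\le e^{(m-2p)\Theta(ts)}\,\frac{W_R(t)}{\Vol(R)} .
\]
The last assertion is the case $t=1$. The other two inequalities follow from \eqref{I} by integration against $\pi$. If $m\le2p$ and $P\notin\mathcal R$, Proposition \ref{var} makes the left side of \eqref{mono} negative for every $t>0$, so the inequality is strict. If $P\in\mathcal R$, then $W_P=W_R$.
\end{proof}

\begin{remark}\label{both}
The ratio $W_P/W_R$ tends to $1$ as $t\to\infty$. So for $m\le2p$, \eqref{mono} gives
\[
1\le\frac{M(P)}{M(R)}\le\frac{\Vol(P)}{\Vol(R)} .
\]
Every competitor has at least as much mass and at least as much volume as $R$. These two facts alone say nothing about the quotient. The content of Theorem \ref{main} is that the volume grows by the larger factor.
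\end{remark}

For normal predictors, $R$ is also optimal for the dispersion inside the region, and for the average response, which is the criterion of PRIM itself.

\begin{teo}\label{second}
Let $X\sim N(0,\Sigma)$ and $g(x)=f_Z(\|x\|_\Sigma)$, where $f_Z$ is the $N(0,\sigma^2)$ density. If $P\supset E$ is a polytope with at most $2p$ facets, then
\[
\tr\bigl[\Sigma^{-1}\Cov(X\mid X\in P)\bigr]\ge\tr\bigl[\Sigma^{-1}\Cov(X\mid X\in R)\bigr]\quad\text{and}\quad ave(P)\le ave(R).
\]
Each is an equality if and only if $P\in\mathcal R$.
\end{teo}

\begin{proof}
The first statement is Proposition \ref{var} for $\Sigma^{-1/2}P$. For the second, note that $ave(P)=f_Z(0)\,W_P(\sqrt{1+\sigma^{-2}})/W_P(1)$. We saw that $W_P/W_R$ is constant for $P\in\mathcal R$ and strictly decreasing otherwise.
\end{proof}

Finally, the pettiest components of \citet{Liu23} remain the best projection when oblique peels are allowed.

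\begin{cor}
Let $X=\omega X_0$, with $X_0\sim N(0,\Sigma)$ and an independent scale $\omega>0$, and let $k\le p$. Consider all $p\times k$ matrices $U$ with orthonormal columns, and all polytopes $P\subset\R^k$ with at most $2k$ facets that contain $U'E$. Then $\mathbf P[U'X\in P]/\Vol(P)$ is maximized by the circumscribed box in the last $k$ principal components.
\end{cor}

\begin{proof}
The vector $U'X$ satisfies \eqref{mix} with $g\equiv1$, matrix $U'\Sigma U$ and bump $U'E$. By Theorem \ref{main}, the maximum for fixed $U$ is $\beta_k(2s)^{-k}\det(U'\Sigma U)^{-1/2}$, where $\beta_k=\E(2\Phi(s/\omega)-1)^k$. By eigenvalue interlacing, $\det(U'\Sigma U)\ge\lambda_{p-k+1}\cdots\lambda_p$, with equality for the last $k$ eigenvectors.
\end{proof}

\section{Illustrations}\label{Illus}

\begin{enumerate}
\item \emph{The number $2p$ is sharp.} Let $p\ge2$. The vertices of $R$ lie outside $E$, and near them the function \eqref{mix} is smaller than its mean over $R$. Cutting off a small corner gives a polytope with $2p+1$ facets that contains $E$ and beats $R$.

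\item \emph{The gain can be exponential in $m-2p$.} Take $X\sim N(0,I)$ and $g\equiv1$. By the first example, some pentagon beats the square by a factor $c(s)>1$. For $j\le p/2$, the product of $j$ such pentagons with $[-s,s]^{p-2j}$ contains $E$, has $2p+j$ facets, and beats $R$ by $c(s)^j$. We do not claim that the constant $1/4$ in Theorem \ref{main} is the best one.

\item \emph{Small bumps.} Let a polytope $P$ with $m$ facets contain the unit ball. Apply \eqref{trC} to $sP$ and let $s\to0$. Since $v_0(s)\sim s^2/3$, the uniform law on $P$ has total variance at least $(4p-m)/6$. For the regular triangle, square and pentagon of inradius one, the total variances are $1$, $2/3$ and about $0.588$, and the bounds are $5/6$, $2/3$ and $1/2$.
\end{enumerate}

\section{Discussion}

The comparison of \citet{DDR} between nested boxes turns out to be one instance of a global optimality. For a normal scale mixture, no rule of $2p$ linear inequalities that retains the bump has a larger volume-adjusted output mean than the rule given by the spectral decomposition of $\Sigma$. At the population level, a search over oblique peels can only help if the rule is made longer.

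Two questions are not settled here. Our proof passes through normal weights, so it does not cover elliptical unimodal densities outside \eqref{mix}. Also, as in the original theorem, the competitors must contain the bump. We do not know whether $R$ has the least volume among all polytopes with $2p$ facets and the same probability as $R$.

\end{document}
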